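\documentclass[aps,prd]{revtex4}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\e{{\rm e}}
\def\l{\lambda}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\medskip\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Exact resummation of the replica series for the BC Calogero--Sutherland model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The replica method expresses the density near the wall of the BC Calogero--Sutherland model, which is the hard edge of the Jacobi $\beta$--ensemble, as a sum over Friedel harmonics that in general diverges. We prove that it becomes an exact identity when the perturbative corrections to each harmonic are included and Borel summed. The resummed series converges at every nonzero distance from the wall. This holds for every real coupling $\lambda=\beta/2>0$ and every impurity strength $\lambda_1>-1/2$. It also holds before the replica limit is taken: the moment of complex order $n$, $\Re n<\lambda_1+1/2$, of the normalized characteristic polynomial equals, up to a constant factor, the convergent sum of Borel summed contributions of all the replica symmetry breaking saddles. As consequences we prove, for all these couplings, the asymptotic density profile predicted by Nishigaki, Gangardt and Kamenev and the Friedel sum rule that they conjectured.
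\end{abstract}
\maketitle

\section{Introduction}

The BC--type Calogero--Sutherland model (BC--CSM) describes a one--dimensional quantum liquid with inverse--square interaction next to a reflecting wall that carries an impurity. Its ground--state distribution is the Jacobi ensemble with Dyson index $\beta=2\l$, and the wall is the hard edge of that ensemble. Nishigaki, Gangardt and Kamenev \cite{NGK} applied the fermionic replica method \cite{KM,YL,GK} to this model. At a large distance $\theta$ from the wall they found the density
\be
\rho(\theta)\simeq\frac1\pi\Big[1+2\sum_{l\ge1}\frac{d_l}{(2\theta)^{l^2/\l}}\cos 2l(\theta+\pi Q)\Big],\qquad
d_l=\frac{(-1)^l}{2^{l^2/\l}}\prod_{a=1}^l\frac{\Gamma(1+a/\l)}{\Gamma(1-(a-1)/\l)},\qquad
Q=\frac14-\frac{\l_1}{2\l},
\label{NGK}
\ee
where $\l_1$ is the impurity strength. This is the boundary version of Haldane's harmonic expansion \cite{Hal}, with explicit amplitudes.

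The derivation continues a sum over saddle points away from integer values of the replica number $n$. Unless $\l$ is rational, the result has infinitely many terms, and typically $d_l$ grows like $\exp(\l^{-1}l^2\ln l)$. The authors of Ref.~\cite{NGK} asked whether the series can be resummed consistently. They also conjectured that $Q$ is the total displaced charge for arbitrary couplings. The divergence of the sum over saddles at noninteger $n$ had earlier been raised by Zirnbauer \cite{Zir} as an objection to the method itself.

Exact formulas for the hard--edge density are known for $\beta=1$ and for even $\beta$ \cite{For,BF}; see Ref.~\cite{FRS} for a recent account. For general $\beta$ the limiting point process was constructed in Refs.~\cite{RR,HM}, and a central limit theorem for its counting function is proved in Ref.~\cite{Hol}. In the bulk, Ha's formulas \cite{Ha} cover rational $\l$. Stochastic representations of bulk correlations are now available for all $\beta$ \cite{QV,AN,LQVV}, and Assiotis \cite{As} has obtained the leading large--distance term of the pair correlation. Fisher--Hartwig asymptotics for circular ensembles are treated in Ref.~\cite{CMNN}. These works do not address the summation of the series of harmonics.

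We show here that the replica series is exact. Each saddle comes with a formal series in $1/\theta$, which we define by an explicit recursion and prove to be Borel summable. The sum over saddles of the Borel sums converges faster than any geometric series, however small $\theta>0$ is. It reproduces the replicated partition function for complex $n$ in the whole half--plane where that function is defined. The replica limit can then be taken term by term. It gives an exact formula for the density, the expansion (\ref{NGK}) to all orders, and the sum rule. Our only assumptions on the model are that $\l>0$ and that the ground state is normalizable.

Several ingredients are taken from earlier work. The hierarchy of section \ref{s3} is obtained by Aomoto's method \cite{Aom,FR}. Its generating function satisfies a form of the quantum Painlev\'e III equation, whose relation to $\beta$--ensembles is known \cite{Nag,Rum}. Reduction to Weber's equation, and continuation of Borel transforms by integral equations, are standard in exact WKB analysis \cite{Vor,Iwa}. Series of the same shape as ours were proposed for Painlev\'e tau functions at infinity and for their quantization \cite{ILT,GMS}. What has to be added is control of infinitely many harmonics at once.

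Section \ref{s2} defines the model and states the results. In section \ref{s3} we reduce the problem to a linear partial differential equation, and in section \ref{s4} we construct an exact solution of it for each harmonic. Section \ref{s5} shows that these solutions produce Borel sums. They are assembled into the partition function and the density in section \ref{s6}. Section \ref{s7} contains a discussion, and the two appendices prove three technical lemmas.

\section{BC Calogero--Sutherland Model}
\label{s2}

Throughout, $\l>0$ and $\l_1,\l_2>-1/2$. Angular brackets denote the average over $0<\theta_j<\pi$ with probability density proportional to
\be
\Psi_0^2=\prod_{j=1}^N\sin^{2\l_1}\frac{\theta_j}2\,\cos^{2\l_2}\frac{\theta_j}2\ \prod_{j<k}|\cos\theta_j-\cos\theta_k|^{2\l}.
\ee
Put $x_j=4N^2\sin^2(\theta_j/2)$. For $\Re y>0$ and $\Re n<\l_1+1/2$ define
\be
Z_n(y)=\lim_{N\to\infty}\Big\langle\prod_{j=1}^N\Big(1+\frac{y^2}{4x_j}\Big)^n\Big\rangle ,
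\label{Z}
\ee
with principal branches. The condition on $n$ makes the average finite. This is the replicated partition function of Ref.~\cite{NGK} with $\l_1$ replaced by $\l_1-n$, normalized at the origin. The shift does not affect the replica limit. The distance $\theta$ from the wall, measured on the scale of $N\theta_j$, corresponds to $y=-2i\theta$, $\arg y=-\pi/2$.

We next define the perturbative series. For complex $j,q,m$ let
\be
\vartheta=w\partial_w,\qquad
D=\frac{w+w^{-1}}2(\vartheta+m)+\frac j2(w^{-1}-w)+\frac q\l,\qquad
\kappa^0=\l(m^2-j^2-j)+\frac{2q^2}\l .
\ee
The number $\kappa^0$ is the constant term of $2\l D^21$. Hence there are unique Laurent polynomials $h_r(w)$ with
\be
h_0=1,\qquad \l\vartheta h_{r+1}=(2\l D^2-\kappa^0-r)h_r .
\label{rec}
\ee
For $r\ge1$ the constant term of $h_r$ is fixed by the requirement that the right--hand side have none. Set $\delta=\l_1-\l$ and
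\be
\hat g_l(y)=\sum_{r\ge0}h_r(i)\,y^{-r}\qquad\mbox{for}\quad j=-\frac n{2\l},\quad q=\frac{i(\delta-n)}2,\quad m=\frac{n-2l}{2\l}.
\label{ghat}
\ee

We call a series $\sum a_ry^{-r}$ {\em Borel summable} if $B(\eta)=\sum a_r\eta^r/r!$ converges near $0$, continues holomorphically to $\Im\eta>0$, and is $O(\e^{\epsilon|\eta|})$ for every $\epsilon>0$ in every closed subsector of $0<\arg\eta<\pi/2$. Its Borel sum is
\be
y\int_0^{(1+i)\infty}\e^{-y\eta}B(\eta)\,d\eta .
\label{borel}
\ee
This integral converges for all $y\ne0$ with $-3\pi/4<\arg y<\pi/4$, in particular for all $\theta>0$. It has the given series as its asymptotic expansion in closed subsectors.

\stm{Theorem 1}{\it Let $\l>0$ and $\l_1,\l_2>-1/2$.

(i) For every $n\in\mathbb C$ and $l\ge0$ the series $\hat g_l$ is Borel summable. Its sum $g_l(y)$ extends to an entire function of $(n,\ln y)$.

(ii) Define
\be
\mathcal T_l(y)=F_n^l\;\e^{i\pi l(2Q+n/2\l)}\,(2iy)^{l(n-l)/\l}\,\e^{-ly}\,g_l(y),\qquad
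F_n^l=\prod_{a=1}^l\frac{\Gamma(a/\l)}{\Gamma((n-a+1)/\l)} .
\label{T}
\ee
Then $\mathcal T_l=O(\e^{-Al})$ for every $A$, locally uniformly in $(n,\ln y)\in\mathbb C^2$. For each $n$ and $M$ there is $l_0$ such that $\sum_{l\ge l_0}|\mathcal T_l(y)|=O(|y|^{-M})$ as $y\to\infty$ within distance $1$ of the quadrant $-\pi/2\le\arg y\le0$.

(iii) For $\Re n<\l_1+1/2$ and $\Re y>0$ the limit (\ref{Z}) exists, and
\be
Z_n(y)=C_n\,\e^{ny/2}\,y^{2Qn+n^2/2\l}\sum_{l=0}^\infty\mathcal T_l(y).
\label{main}
\ee
Here $C_n$ is independent of $y$ and holomorphic in $n$, and $C_0=1$.}

\medskip
The $F^l_n$ are the saddle--point weights of Ref.~\cite{NGK}. To state the replica limit, let a prime denote $\partial_y$ and put, at $n=0$,
\be
f_0=1+\frac{4Q}y+2\,\partial_ng_0',\qquad f_l=\Big(1+\frac l{\l y}\Big)g_l-\frac{g_l'}l\quad(l\ge1).
\ee

\stm{Theorem 2}{\it For the same couplings, the mean counting measure of the points $N\theta_j$ converges vaguely on $[0,\infty)$ to $\rho(\theta)d\theta$, where for every $\theta>0$
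\be
\rho(\theta)=\frac1\pi\Re\Big[f_0(-2i\theta)+2\sum_{l=1}^\infty\frac{d_l}{(2\theta)^{l^2/\l}}\,\e^{2il(\theta+\pi Q)}f_l(-2i\theta)\Big].
\label{rho}
\ee
Each $f_l$ is the Borel sum of a series $1+O(1/y)$. The $l$--th term of (\ref{rho}) is $O(\e^{-Al})$ for every $A$, locally uniformly in $\theta$. Replacing the $f_l$ by their series gives the asymptotic expansion of $\rho$ to all orders as $\theta\to\infty$. The Friedel sum rule holds:
\be
\int_0^\Theta\Big(\rho(\theta)-\frac1\pi\Big)d\theta=\frac14-\frac{\l_1}{2\l}+O\big(\Theta^{-\min(1,1/\l)}\big).
\label{sumrule}
\ee}

\section{Replica Hierarchy}
\label{s3}

Let $t=y^2/4$, $a_j=1/(t+x_j)$, $\Lambda=\prod_j(1+t/x_j)$, and
\be
E_k=\Big\langle\Lambda^n{\sum}'a_{j_1}\cdots a_{j_k}\Big\rangle,\qquad
\tilde E_k=\Big\langle\Lambda^n{\sum}'a_{j_1}^2a_{j_2}\cdots a_{j_k}\Big\rangle ,
\ee
where the sums run over ordered $k$--tuples of distinct indices. Thus $E_0$ is the average in Eq.~(\ref{Z}). We call a sequence of functions $u_k(y)$ {\em tame} if $|u_k(y)|\le Cy^C(1+k)^{-3}$ for large real $y$.

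\stm{Lemma 1}{\it As $N\to\infty$, each $y^kE_k$ is locally uniformly bounded on $\Re y>0$, $\Re n<\l_1+1/2$. Every subsequential limit $(c_k)_{k\ge0}$ satisfies
\be
yc_k'=\gamma_kc_k+\frac y2\big[(\l k+n)c_{k+1}-\l kc_{k-1}\big],\qquad\gamma_k=2\l k^2+2\delta k .
\label{hier}
\ee
Its Taylor coefficients at $n=0$ are tame, and $c_0\to1$ as $y\downarrow0$ for real $n\ge0$.}

\prf Put $\alpha_{1,2}=\l_{1,2}-1/2$, $s=t/4N^2$ and $v(x)=x(1-x/4N^2)$. Together with the factor $\Lambda^n$, the weight is
$\prod_jx_j^{\alpha_1-n}(t+x_j)^n(4N^2-x_j)^{\alpha_2}\prod_{j<k}|x_j-x_k|^{2\l}$.
Multiply it by $v(x_1)a_1\cdots a_k$. The $x_1$--derivative of the product integrates to zero. Symmetrizing the terms with $1/(x_1-x_j)$ gives
\begin{multline}
t(1+s)\big[(1-n)\tilde E_k+\l E_{k+1}\big]+\big[\alpha_1+\l(k-1)+s(\alpha_1+\alpha_2+n+2\l(k-1))\big]E_k\\
=\frac{(N-k+1)(\alpha_1+\alpha_2+1+\l(N+k-2))}{4N^2}\,E_{k-1}.
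\label{loop}
\end{multline}
Also $\partial_tE_k=nE_{k+1}+k(n-1)\tilde E_k$. These two identities give (\ref{hier}) in the limit.

For the bounds, first let $n\ge0$ and $0<t\le4N^2$. Let $W(u)$ and $W_2(u)$ be the means of $\sum_j(u+x_j)^{-1}$ and $\sum_{j\ne k}(u+x_j)^{-1}(u+x_k)^{-1}$ under the normalized weight above. Repeat the calculation for $k=1$ with $1/(u+x_1)$ in place of $a_1$. The factor $(t+x_1)^n$ contributes a nonnegative term, so for $u\le4N^2$
\be
\Big(1+\frac u{4N^2}\Big)u\,(\l W_2-\partial_uW)+\big[\alpha_1-n+O(u/N^2)\big]W\le C .
\ee
Since $W^2\le W_2-\partial_uW$, we get $W\le Cu^{-1/2}$ for $u\ge1$. Since $\alpha_1-n>-1$, for $u\le1$ and large $N$ we get $-u\partial_uW\le(1-\epsilon)W+C$ with some $\epsilon\in(0,1/2)$. Therefore
\be
W(u)\le Cu^{\epsilon-1}\qquad(u\le1).
\label{small}
\ee
Now $E_1=W(t)E_0$ and $\partial_tE_0=nE_1$, so $1\le E_0\le\exp[Cn(t^\epsilon+t^{1/2})]$.

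Using $0\le t\tilde E_k\le E_k$ in (\ref{loop}) gives $\l tE_{k+1}+(\l k-C)E_k\le CE_{k-1}$. This bounds the first few $E_k$, and it gives $E_k\le CE_{k-1}/k$ for the others. Hence $\langle\Lambda^n\prod_j(1+Ra_j)\rangle=\sum_kR^kE_k/k!$ is bounded uniformly in $N$ for every $R$. For complex $(y,n)$ in a compact set there is an $R$ such that
$|(1+t/x)^n|\le(1+|t|/x)^{\max(\Re n,0)}(1+R/(|t|+x))$ and $|t+x|\ge(|t|+x)/R$. Local boundedness follows.

In the limit, for real $n\ge0$ and $y>0$, the same inequality reads $c_{k+1}+4(k-C)c_k/y\le c_{k-1}$. For $y$ large and $n=1/y$, both $c_0$ and $c_1$ are bounded. So all $c_k$ are bounded, and they decrease geometrically for $k>y+C$. Since $\Lambda\ge1$, we have $|c_k(y,n)|\le c_k(y,1/y)$ for $|n|\le1/y$. Cauchy's estimate gives tameness.\eop

\stm{Lemma 2}{\it Let $n=0$ and let $\delta$ be any real number. A tame solution $(u_k)$ of (\ref{hier}) with $u_0=0$ vanishes for large $y$.}

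\prf We may take $u_k$ real. Put $\Delta_k=u_{k+1}-u_k$, $\mathcal M=\sum_{k\ge0}\Delta_k^2$ and $\mathcal E=\mathcal M+\sum_{k\ge1}u_k^2/k$. Summation by parts gives
\be
y\mathcal E'=\l y\mathcal M+\sum_{k\ge0}(\gamma_k+\gamma_{k+1})\Delta_k^2+4\sum_{k\ge1}(\l k+\delta-\l)u_k^2 .
\ee
Only finitely many coefficients are negative, and $u_k^2\le k\mathcal M$. So the right--hand side is at least $\frac\l2(y\mathcal M+\sum ku_k^2)$ for large $y$. Hardy's inequality $\sum u_k^2/k^2\le4\mathcal M$ and the inequality $y/k^2+k\ge2\sqrt y/k$ now give $y\mathcal E'\ge c\sqrt y\,\mathcal E$ with $c>0$. A polynomially bounded $\mathcal E$ must therefore vanish.\eop

The hierarchy is equivalent to a partial differential equation. Fix a real constant $K$, to be chosen large below, and consider
\be
\mathcal L\chi\equiv y\partial_y\chi+2\l\partial_\phi^2\chi+\Big[-\frac\l8y^2\sin^2\phi+y(p\cos\phi+q\sin\phi)+K\Big]\chi=0,\qquad
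p=\frac\l2-\frac14-\frac n2,\quad q=\frac{i(\delta-n)}2 .
\label{pde}
\ee
The function
\be
\Phi=y^{K-\delta^2/2\l}\,\e^{-\frac y4\cos\phi-i\delta\phi/2\l}\,\chi
\label{Phi}
\ee
then satisfies
\be
y\partial_y\Phi=-2\l\partial_\phi^2\Phi-2i\delta\,\partial_\phi\Phi+y\Big(\l\sin\phi\,\partial_\phi+\frac n2\e^{i\phi}\Big)\Phi .
\label{Phieq}
\ee
If $\Phi=\sum_{k\in\mathbb Z}\Phi_k(y)(-\e^{i\phi})^k$ is periodic, this becomes
\be
y\Phi_k'=\gamma_k\Phi_k+\frac y2\big[\l(k+1)\Phi_{k+1}-(\l(k-1)+n)\Phi_{k-1}\big].
\label{four}
\ee
When the negative modes vanish, the functions $k!\,\Phi_k/(n/\l)_k$ solve (\ref{hier}). Here $(a)_k=\Gamma(a+k)/\Gamma(a)$.

\section{Harmonics as Exact Solutions}
\label{s4}

From now on $n$ lies in an arbitrary fixed disc centered at $0$. All constructions are holomorphic in $n$, and all estimates are uniform in this disc. We shall use the symmetries $\phi\to-\phi$ and $\phi\to\pi-\phi$ of Eq.~(\ref{pde}). They change the sign of $q$ and of $p$ respectively.

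For $0<\phi<\pi$ let $w=\tan(\phi/2)$, $S=\sin^2(\phi/2)=w^2/(1+w^2)$, and
\be
\mathcal P_\pm=\e^{\pm(\frac y4\cos\phi+q\phi/\l)}\big(\tfrac12\sin\phi\big)^{j_\pm},\qquad \l j_\pm=\pm p-\frac\l2+\frac14 .
\ee
Thus $j_+=-n/2\l$ and $\sin\phi\,\partial_\phi=\vartheta$. The substitution $\chi=\mathcal P_+w^m\e^{\l my}h$ turns (\ref{pde}) into
\be
y\partial_yh-\l y\vartheta h+(2\l D^2+K)h=0,
\label{heq}
\ee
with $j=j_+$ in $D$. By (\ref{rec}) it has the formal solution $h=\sum_rh_r(w)y^{-\kappa-r}$, where $\kappa=\kappa^0+K$. Its Borel transform is
\be
\hat H(\eta,w)=\frac{\eta^{\kappa-1}}{\Gamma(\kappa)}H(\eta,w),\qquad H=\sum_{r\ge0}\frac{h_r(w)}{(\kappa)_r}\eta^r .
\ee

For $k\ge0$ put $\varsigma=(-1)^k$ and $m_k=(n-k)/2\l$. Let $h_r$, $\kappa_k$ and $H_k$ correspond to the parameters $(j_\varsigma,q,m_k)$. By the symmetries,
\be
\hat e_k^+=\mathcal P_\varsigma\,w^{\varsigma m_k}\e^{\l m_ky}\sum_{r\ge0}h_r(w^\varsigma)y^{-\kappa_k-r},\qquad
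\hat e_k^-(\phi;q)=\hat e_k^+(-\phi;-q)
\label{formal}
\ee
are formal solutions on $(0,\pi)$ and on $(-\pi,0)$. Each has the form $\e^{-y\xi_k(\phi)}\sum_rb_r(\phi)y^{-\kappa_k-r}$, where
\be
\xi_k(\phi)=\frac{k-n}2-\frac{(-1)^k}4\cos\phi .
\ee
We write $G_k^\pm(\eta,\phi)=\sum_rb_r(\phi)\eta^{\kappa_k+r-1}/\Gamma(\kappa_k+r)$ for the corresponding Borel transforms.

The exponents $\xi_k$ and $\xi_{k-1}$ touch at $\phi=0$ for even $k$ and at $\phi=\pi$ for odd $k$. The solutions mix at these points. To describe the mixing, define
\be
\mu_{2l}=\frac l\l,\quad\mu_{2l+1}=1+\frac{l-n}\l,\qquad
z_k=\e^{-i\pi\mu_k},\quad s_k=\frac{\sqrt\pi\,2^{\mu_k}}{\Gamma(\mu_k)},\quad s_k'=\frac{i\sqrt\pi\,2^{1-\mu_k}z_k}{\Gamma(1-\mu_k)} ,
\ee
so that $s_ks_k'=1-z_k^2$. Let $b=\e^{2\pi q/\l}$ and $Tf(\phi)=f(\phi-2\pi)$. The connection formulas are
\be
\begin{array}{lll}
e_k^+=z_ke_k^-+s_ke_{k-1}^-,\quad&e_{k-1}^+=s_k'e_k^--z_ke_{k-1}^-&(k\mbox{ even}),\\[3pt]
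e_k^+=T(b^{-1}z_ke_k^-+s_ke_{k-1}^-),\quad&e_{k-1}^+=T(s_k'e_k^--bz_ke_{k-1}^-)\quad&(k\mbox{ odd}).
\end{array}
\label{conn}
\ee
For $k=0$ only the first one, $e_0^+=e_0^-$, is imposed. The next two lemmas hold when $K$ is large enough. They are proved in Appendix \ref{app1}.

\stm{Lemma 3}{\it Let $U=\{\Im\eta>0\}\cup\{|\eta|<\frac12\min(1,\l)\}$. The function $H_k$ is holomorphic on
\be
\Omega=\{(\eta,w)\in U\times\mathbb C^*:\ S(w)+u\eta\notin\{0,1\}\mbox{ for }0\le u\le1\},
\ee
where $w=\pm i$ is allowed. On each compact subset of $\Omega$ one has $|H_k|\le\e^{C(1+k^2)}$.}

\stm{Lemma 4}{\it For $\Im\eta>0$ the functions $G_k^\pm$ extend analytically in $\phi$ across the ends of their intervals. Their values and first $\phi$--derivatives satisfy (\ref{conn}), at $\phi=0$ for even $k$ and at $\phi=\pi$ for odd $k$. Let $\eta_R=R(1+i)$. For $\eta$ on the segment $(0,\eta_R]$ and $\phi$ in the closed interval,
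\be
|\partial_\phi^aG_k^\pm(\eta,\phi)|\le\e^{C_R(1+k^2)}\,|\Gamma(\kappa_k)|^{-1}|\eta|,\qquad a\le2 .
\label{Gbound}
\ee}

Choose $k_0$ so that $\Re\mu_k\ge1$ for $k>k_0$, and let $\omega_k=\prod_{k_0<a\le k}|s_a|^{-1}$. In the basis $\omega_ke_k^\pm$, the relations (\ref{conn}) and their inverses have bounded coefficients. Since $\mu_k=k/2\l+O(1)$ and $\kappa_k=k^2/4\l+O(k)$, Stirling's formula gives
\be
\frac{\omega_k}{|\Gamma(\kappa_k)|}=\exp\Big(-\frac{k^2}{4\l}\ln k+O(k^2)\Big).
\label{key}
\ee
This estimate is responsible for the convergence of the sum over harmonics.

Define truncated Borel sums on $[0,\pi]$ and $[-\pi,0]$ by
\be
e_k^{\pm,R}(y,\phi)=\e^{-y\xi_k(\phi)}\int_0^{\eta_R}\e^{-y\eta}G_k^\pm(\eta,\phi)\,d\eta .
\label{trunc}
\ee
Extend them to all real $\phi$, one interval of length $\pi$ at a time, by imposing (\ref{conn}). At a touching point the two exponents agree and have zero derivative. So by Lemma 4 the extended functions are $C^1$ and piecewise $C^2$.

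The Borel transform of (\ref{heq}) is
\be
(\eta+\l\vartheta)\partial_\eta\hat H=(2\l D^2+K-1)\hat H .
\label{Heq}
\ee
Hence, after an integration by parts, $\mathcal L$ applied to (\ref{trunc}) leaves only a boundary term at $\eta_R$. For even $k$ and $0<\phi<\pi$ it is
\be
\mathcal Le_k^{+,R}=\mathcal P_+w^{m_k}\e^{\l m_ky}\,\e^{-y\eta_R}(\eta_R+\l\vartheta)\hat H_k(\eta_R,w),
\label{source}
\ee
and the other cases follow by symmetry. Note that $|\e^{-y\eta_R}|=\e^{-R(\Re y-\Im y)}$.

Let $\|\cdot\|_A$ be the norm of $L^2(\mathbb R,\e^{-2A|\phi|}d\phi)$, and let $\Pi=\{y:\Re y\ge-3,\ |y|\ge10\}$.

\stm{Proposition 5}{\it Equation (\ref{pde}) has solutions $e_k^\pm$, entire in $\ln y$, that satisfy (\ref{conn}) identically. For all large $A$ and $R$,
\be
\omega_k\|e_k^\pm-e_k^{\pm,R}\|_A\le C_{A,R}\,\e^{-Ak}\,\e^{C|y|-R(\Re y-\Im y)}\qquad(y\in\Pi),
\label{approx}
\ee
where $C$ does not depend on $A$, $R$ or $k$. Moreover $\omega_k\|e_k^\pm\|_A=O(\e^{-Ak})$ locally uniformly in $\ln y$. For fixed $k$, as $y\to\infty$, the norm $\|e_k^\pm\|_A$ is $O(\e^{C|y|})$ in $\Pi$ and $O(\e^{C|y|^2})$ in every sector, and for every $\epsilon>0$
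\be
\|e_k^\pm\|_A=O\big(\e^{\epsilon|y|^2+C(\Re y)^2}\big)\qquad(-3\pi/2\le\arg y\le-\pi/2).
\label{crude}
\ee}

\prf In the variable $-\ln y$, Eq.~(\ref{pde}) is a heat equation whose potential is bounded in $\phi$. Its Dyson series defines a propagator $\mathcal U(y,y')$ on the weighted space. The propagator is holomorphic in $(\ln y,\ln y')$ for $|y|<|y'|$, and can be computed along any path on which the modulus decreases. Let $\dot y=-\alpha y$, $\Re\alpha>0$, along such a path. Integrating by parts and completing the square gives
\be
\frac{d}{d\tau}\ln\|\chi\|_A\le2\l A^2\frac{|\alpha|^2}{\Re\alpha}+\frac\l{16}\Big(\frac d{d\tau}\Re y^2\Big)_++C(|\dot y|+|\alpha|).
\label{energy}
\ee
On a horizontal line in $\Re y\ge1$, traversed leftwards, the second term vanishes. Thus
$\|\mathcal U(y,y+s)\|\le(1+s)^{2\l A^2}\e^{Cs}$ for $s>0$. Any $y\in\Pi$ is reached from $y+4\pm4i$, with the sign of $\Im y$, along a segment. This segment costs a factor $C_A\e^{C|y|}$.

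On the $h$--th interval, $\omega_ke_k^{\pm,R}$ is a combination of translates of the functions (\ref{trunc}), with indices $|k'-k|\le|h|+1$ and weights $\omega_{k'}$. Its coefficients are $O(C^{|h|})$. So (\ref{Gbound}), (\ref{key}) and (\ref{source}) bound $\omega_k\|\mathcal Le_k^{\pm,R}\|_A$ in $\Pi$ by
\be
C_{A,R}\,\e^{C|y|-R(\Re y-\Im y)}\sum_{h\in\mathbb Z}C^{|h|}\e^{-A\pi|h|}\e^{-A(k-|h|)} .
\ee
For large $A$ this has the form of the right--hand side of (\ref{approx}). Now set
\be
e_k^\pm(y)=e_k^{\pm,R}(y)+\int_y^{\infty}\mathcal U(y,y')\,\mathcal Le_k^{\pm,R}(y')\,\frac{dy'}{y'},
\ee
integrating along the path just described. For large $R$ the integral converges, and the result solves (\ref{pde}) and obeys (\ref{approx}).

By the bound on $\mathcal U(y,y+s)$, a solution that is $O(\e^{-R'y})$ on the positive axis vanishes if $R'$ is large enough. Hence $e_k^\pm$ does not depend on $R$. The construction is linear and commutes with $T$, so (\ref{conn}) holds.

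Finally, the formula $e_k^\pm(y)=\mathcal U(y,y')e_k^\pm(y')$ with $y'\in\Pi$ extends the solutions to all $\ln y$. The remaining bounds follow from (\ref{energy}) along logarithmic spirals. For (\ref{crude}) start on the ray $\arg y=-\pi/2$ and use a spiral along which $|y|$ changes by a factor $1+O(\epsilon)$. The integral of $(d\Re y^2)_+$ is then at most $2(\Re y)^2+O(\epsilon|y|^2)$ as long as $\arg y\ge-\pi$. Beyond that ray it is at most $2|y|^2+O(\epsilon|y|^2)$, which gives (\ref{crude}) with $C$ depending on the distance of $\arg y$ from $-3\pi/2$. The estimate is asserted, and used below, only in this sense, on closed subsectors that exclude $\arg y=-3\pi/2$.\eop

\section{Borel Summation}
\label{s5}

The series (\ref{ghat}) is attached to $w=i$, that is, to $\phi=+i\infty$. The next lemma, proved in Appendix \ref{app2}, carries estimates there. The factors $\mathcal P_\pm$ are continued from $(0,\pi)$ into $\Im\phi>0$.

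\stm{Lemma 6}{\it Let $I$ be a segment in the $\phi$--plane. Let $\chi$ solve (\ref{pde}), be holomorphic in $y$ in the disc of radius $\min(1,|y_0|/20)$ about $y_0$, and satisfy $\|\chi\|_{L^2(I)}\le1$ there.

(a) The function $\chi$ is entire in $\phi$. At $y=y_0$ one has $|\chi|+|\partial_\phi\chi|\le C\e^{C|y_0|}$ on compact sets.

(b) The limits $J_\pm[\chi]=\lim_{X\to+\infty}(\chi/\mathcal P_\pm)(y,\phi_0+iX)$ exist locally uniformly, for $|\phi_0-\arg y|\le2\pi/5$ in the case of $J_+$ and for $|\phi_0-\pi-\arg y|\le2\pi/5$ in the case of $J_-$. They are independent of $\phi_0$ and holomorphic in $y$, and $|J_\pm[\chi](y_0)|\le C\e^{C|y_0|}$.

(c) The last bound also holds for a solution of $\mathcal L\chi=\mathfrak s$ along a fixed polygonal path that starts with $I$, avoids $\pi\mathbb Z$ and ends in such a half--line, provided that $|\mathfrak s/\mathcal P_\pm|\le1$ on the path.

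The constants are uniform for $|y_0|\ge1$ in any fixed sector, and locally uniform elsewhere.}

\medskip
We also use a form of Carlson's theorem. A function that is holomorphic and $O(\e^{C|y|})$ in a closed right half--plane vanishes identically if it decays faster than every exponential along the lower half of the boundary. To see this, multiply by $\e^{iC'y}$ so that it decays exponentially along both halves, and apply Ref.~\cite{Tit}, \S5.8.

Define $g_l$ by
\be
J_+[e_{2l}^+]=\e^{i\pi m_{2l}/2}\,\e^{(n/2-l)y}\,y^{-\kappa_{2l}}\,g_l(y).
\label{gdef}
\ee
It is entire in $(n,\ln y)$. We prove in three steps that it is the Borel sum of $\hat g_l$.

\medskip\noindent{\it Step 1: the fourth quadrant.} Let $k=2l$, and let $y$ be large and within distance $1$ of the quadrant $-\pi/2\le\arg y\le0$. Follow the path
$\pi/3\to\pi/2\to\pi/2+3i\to\phi_0+3i\to\phi_0+i\infty$, with $\phi_0=-\pi/8$ for $J_+$ and $\phi_0=7\pi/8$ for $J_-$. At each point of these paths, either $0<S<1$, or $\Im S>0$, or $\Im S>\Re S$. Thus $(\eta,w)$ stays in a compact subset of $\Omega$ for $\eta\in[0,\eta_R]$, and (\ref{trunc}) and (\ref{source}) continue along the paths. The paths do not depend on $R$.

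Apply Lemma 6(c) to $e_k^+-e_k^{+,R}$, using (\ref{approx}), (\ref{source}), Lemma 3 and (\ref{key}). The result is
\be
\omega_k\big|J_\pm[e_k^+-e_k^{+,R}]\big|\le C_{A,R}\,\e^{-Ak}\e^{(C-R)|y|},
\ee
with $C$ independent of $R$. For $J_+$ this says
\be
\omega_{2l}\,\Big|\e^{-ly}\Big(y^{-\kappa_{2l}}g_l(y)-\int_0^{\eta_R}\e^{-y\eta}\hat H_{2l}(\eta,i)\,d\eta\Big)\Big|\le C_{A,R}\,\e^{-2Al}\e^{(C-R)|y|}.
\label{gapprox}
\ee
On the half--line used for $J_-$ we have $\mathcal P_+/\mathcal P_-\to0$, so $J_-[e_k^{+,R}]=0$. Therefore $J_-[e_k^+]$ decays faster than every exponential in the quadrant. It is $O(\e^{C|y|})$ in the right half--plane. Carlson's theorem and analytic continuation give
\be
J_-[e_k^+]=0\qquad\mbox{for even $k$ and all }\ln y .
\label{zero}
\ee
By the symmetries of (\ref{pde}), the same argument gives the mirror images of (\ref{zero}). They concern $e_k^-$ for even $k$, and $e_k^+$ and $Te_k^-$ for odd $k$.

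\medskip\noindent{\it Step 2: the third quadrant.} We claim that each $e_k^\pm$ is $O(\e^{C|y|})$, locally uniformly in $\phi\in\mathbb C$, on
\be
\Sigma=\{|y|\ge1,\ -\pi\le\arg y\le\pi/2\}.
\ee
Such a bound extends automatically to any bounded distance from $\Sigma$. Indeed, apply the two--constants theorem in a half--disc of radius $|y|/2$ attached to a boundary ray. The arc, where the bound is $\e^{C|y|^2}$, has harmonic measure $O(1/|y|)$.

We argue by induction on $k$. We write the argument for even $k$; for odd $k$ translate $\phi$ by $\pi$. Put $y=\e^{-i\pi}\tau$ and $\phi=iX$, with $\tau\ge1$ and $X$ real. Equation (\ref{pde}) becomes the forward heat equation
\be
\tau\partial_\tau\chi=2\l\partial_X^2\chi-\Big[\frac\l8\tau^2\sinh^2X-\tau(p\cosh X+iq\sinh X)+K\Big]\chi .
\ee
Let $\zeta(X)$ be smooth, equal to $0$ for $X\ge1$ and to $1$ for $X\le-1$. Define
\be
u=\frac{e_k^+-\zeta s_ke_{k-1}^-}{\mathfrak h},\qquad
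\mathfrak h=\e^{\frac\tau4\cosh X}\,|\e^{-iqX/\l}|\,(\cosh X)^{\Re j_-},
\ee
where the second term of the numerator is absent for $k=0$. By (\ref{conn}) the numerator equals $z_ke_k^-$ for $X\le-1$. Hence (\ref{zero}) and its mirror image say that $u\to0$ as $X\to\pm\infty$, locally uniformly in $\tau$.

The function $u$ satisfies $\tau\partial_\tau u=2\l\partial_X^2u+V_1\partial_Xu+V_0u+\mathfrak s$ with real $V_1$. The terms of order $\tau^2$ in $V_0$ cancel, and $\Re V_0=-\l\tau\Re j_-/\cosh X+O(1)\le C\tau$. The source $\mathfrak s$ is supported in $|X|\le1$, and it is $O(\e^{C\tau})$ by the induction hypothesis. The maximum principle for $|u|$ gives $\sup_X|u|=O(\e^{C\tau})$.

For $|X|\le1$ the function $e_k^+(y,iX)$ is thus $O(\e^{C|y|})$ on both sides of the quadrant $-\pi\le\arg y\le-\pi/2$. Multiply it by $\exp(-C'\e^{3\pi i/4}y)$ to make it bounded on both sides, and then by $\e^{i\epsilon y^2}$ with $\epsilon>0$. By (\ref{crude}) the product is also bounded on an interior ray close to $\arg y=-\pi/2$. That ray divides the quadrant into two sectors of opening less than $\pi/2$, and the growth is of order at most two. By the Phragm\'en--Lindel\"of theorem the product is bounded in the quadrant. It is then bounded by its supremum on the boundary, uniformly in $\epsilon$. Let $\epsilon\to0$. Lemma 6(a) with $I=[-i,i]$ extends the bound to all $\phi$, and (\ref{conn}) gives it for $e_k^-$. This proves the claim.

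By Lemma 6(b) it follows that $g_l=O(\e^{C|y|})$ on $\Sigma$.

\medskip\noindent{\it Step 3: the Laplace integral.} Fix $l$, and write $\kappa=\kappa_{2l}$, $\tilde g=y^{-\kappa}g_l$ and $\hat H(\eta)=\hat H_{2l}(\eta,i)$. For large negative $\Re\eta$ let $\mathcal C(\eta)=\int_1^\infty\e^{y\eta}\tilde g(y)dy$. By (\ref{gapprox}),
\be
\mathcal C(\eta)-\int_0^{\eta_R}\frac{\e^{\eta-\eta'}\hat H(\eta')}{\eta'-\eta}\,d\eta'
\ee
is holomorphic for $\Re\eta<R-C$. Since $R$ is arbitrary, $\mathcal C$ continues to the plane cut along the ray $\arg\eta=\pi/4$, and its jump across the cut is $2\pi i\hat H$.

By Step 2, the continuations to the two sides of the cut are also obtained by rotating the $y$--contour to $\arg y=\pi/2$ and to $\arg y=-\pi$. Therefore
\be
\hat H(\eta)=\frac1{2\pi i}\int_{\partial\Sigma}\e^{y\eta}\tilde g(y)\,dy\qquad(\Re\eta,\ \Im\eta>C).
\ee
The circular part of $\partial\Sigma$ may be shrunk to any radius $\epsilon$. So $\hat H=O(\e^{\epsilon|\eta|})$ for $\Re\eta,\Im\eta\ge C+1$.

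The Laplace integral of $\hat H$ along $[0,\eta_R]\cup(\eta_R+\mathbb R_+)$ is now defined for $\Re y\ge1$. It is independent of $R$ for large $R$, and it is $O(\e^{C|y|})$. By (\ref{gapprox}) and Carlson's theorem it equals $\tilde g$. Its contour can be moved to the ray $\arg\eta=\pi/4$.

Finally, for an integer $M>\Re\kappa$, the function $B$ associated with $\hat g_l$ is
\be
B(\eta)=\frac1{\Gamma(M-\kappa)}\,\partial_\eta^{M-1}\int_0^\eta(\eta-\eta')^{M-\kappa-1}\hat H(\eta')\,d\eta' .
\ee
It has the required analyticity and growth, and its integral (\ref{borel}) equals $y^\kappa\tilde g=g_l$. This proves Theorem 1(i).

\section{Analytic Continuation and Replica Limit}
\label{s6}

We look for a combination $\chi=\sum_{l\ge0}\beta_le_{2l}^+$, $\beta_0=1$, for which the function (\ref{Phi}) is periodic. By (\ref{conn}),
\be
\chi=\sum_l\beta_l\big(z_{2l}e_{2l}^-+s_{2l}e_{2l-1}^-\big)
=T\sum_l\beta_l\big(-bz_{2l+1}e_{2l}^-+s_{2l+1}'e_{2l+1}^-\big).
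\label{bloch}
\ee
Now $-bz_{2l+1}=\e^{i\pi\delta/\l}z_{2l}$ for every $l$. So $\chi=\e^{i\pi\delta/\l}T\chi$, which is the required periodicity, provided that
\be
\frac{\beta_l}{\beta_{l-1}}=\e^{-i\pi\delta/\l}\frac{s_{2l-1}'}{s_{2l}}
=\e^{2\pi iQ}\,\e^{i\pi(n-l+1)/\l}\,2^{(n-2l+1)/\l}\,\frac{\Gamma(l/\l)}{\Gamma((n-l+1)/\l)} .
\label{beta}
\ee
We define $\beta_l$ as the product of these factors. Then $|\beta_l|\le C^l\omega_{2l}$, so all the sums in (\ref{bloch}) converge absolutely by Proposition 5. Multiplying out (\ref{beta}) and using (\ref{gdef}), one finds
\be
(i/4)^{j_+}\,y^{K-\delta^2/2\l}\,\beta_lJ_+[e_{2l}^+]=2^{n/\l}\,\e^{ny/2}\,y^{2Qn+n^2/2\l}\,\mathcal T_l(y).
\label{term}
\ee

\medskip\noindent{\it Proof of Theorem 1(ii).} The first assertion follows from (\ref{term}), Proposition 5 and Lemma 6(b). For the second, fix large $A$ and $R$ in (\ref{gapprox}). The errors, multiplied by $|\beta_l|/\omega_{2l}$ and summed over $l$, are exponentially small in $|y|$. If $\Re\kappa_{2l}\ge M'$, Lemma 3 bounds the truncated integral by $C_{M'}\e^{Cl^2}|\Gamma(\kappa_{2l})|^{-1}|y|^{-M'}$. By (\ref{key}) these bounds remain summable after multiplication by $|\beta_l\e^{-ly}|$. The remaining power of $y$ in (\ref{term}) does not depend on $l$, so it suffices to take $M'$ large.\eop

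\noindent{\it Proof of Theorem 1(iii).} Let $\Phi$ be the periodic function (\ref{Phi}) built from $\chi$. At $n=0$ we have $\beta_l=0$ for $l\ge1$, and $\hat e_0^\pm$ reduces to the single term $\e^{\frac y4\cos\phi+q\phi/\l}y^{-\kappa_0}$. This term is an exact solution, so it equals $e_0^\pm$ by the uniqueness noted in the proof of Proposition 5. Thus $\Phi=1$ at $n=0$.

Let $\Re y$ be large, $|\Im y|\le1$ and $|n|\le1/|y|$. Since $\Re\xi_k+\frac14\cos\phi\ge-|n|/2$, Eqs.~(\ref{trunc}) and (\ref{approx}) give $\|\Phi\|_{L^2(-\pi,\pi)}\le|y|^C$. By (\ref{Phieq}) and Cauchy's estimates in $y$, each $\phi$--derivative of $\Phi$ has a bound of the same kind for real $y$. Hence the Taylor coefficients at $n=0$ of $(k^a\Phi_{\pm k})_{k\ge0}$ are tame for every $a$.

The negative modes in (\ref{four}) form a closed system. Suppose that they do not all vanish. Take the lowest order in $n$ at which some $\Phi_{-k}$ has a nonzero Taylor coefficient, and let $u_k$ be the coefficient of that order in $k\Phi_{-k}$. Then $(u_k)$ solves (\ref{hier}) with $n=0$ and with $\delta$ replaced by $-\delta$, and $u_0=0$. This contradicts Lemma 2. Therefore $\Phi$ is a power series in $\e^{i\phi}$, and
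\be
\Phi_0=\lim_{\Im\phi\to+\infty}\Phi=(i/4)^{j_+}y^{K-\delta^2/2\l}J_+[\chi]
=2^{n/\l}\,\e^{ny/2}y^{2Qn+n^2/2\l}\sum_l\mathcal T_l .
\ee

The functions $\tilde c_k=k!\,\Phi_k/(n/\l)_k$ are holomorphic near $n=0$, because $\Phi_k$ vanishes at $n=0$ for $k\ge1$. They solve (\ref{hier}) and have tame Taylor coefficients. Let $(c_k)$ be a limit from Lemma 1, and consider $c_k(y)-c_0(1)\tilde c_k(y)/\tilde c_0(1)$ near $n=0$. Its lowest nonzero Taylor coefficient would be a tame solution of (\ref{hier}) at $n=0$. The zeroth component of that solution is constant and vanishes at $y=1$. By Lemma 2 there is no such coefficient, so the difference is zero.

Hence $c_0(y)\Phi_0(y')=c_0(y')\Phi_0(y)$ for small $n$, and by analyticity for all $\Re n<\l_1+1/2$. By part (ii), $\Phi_0(y')\ne0$ for large real $y'$. This gives (\ref{main}) for $c_0$, with $C_n$ holomorphic and $C_0=1$. Any two subsequential limits are proportional, and for small real $n\ge0$ both tend to $1$ as $y\downarrow0$. They therefore coincide, and the limit (\ref{Z}) exists.\eop

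\noindent{\it Proof of Theorem 2.} For $l\ge1$ one has $F^l_0=0$ and $\partial_nF_n^l|_{n=0}=-2^{l^2/\l}d_l/l$. Differentiating (\ref{main}) at $n=0$ gives
\be
\mathcal Z(y)\equiv\partial_nZ_n\big|_{n=0}={\rm const}+\frac y2+2Q\ln y+\partial_ng_0-\sum_{l\ge1}\frac{d_l}l\,\e^{2\pi ilQ}(iy)^{-l^2/\l}\e^{-ly}g_l .
\label{logdet}
\ee
Our estimates are uniform in $n$. So by Cauchy's formula Theorem 1(i) and (ii) carry over to this series, and then to its $y$--derivative in the closed quadrant.

By (\ref{hier}), $2\mathcal Z'=c_1|_{n=0}$, which is the limit of $y\langle\sum_j(y^2/4+x_j)^{-1}\rangle$. Convergence of these Stieltjes transforms implies vague convergence of the mean counting measures of the $\sqrt{x_j}$, and hence of the $N\theta_j$, to a measure $\varrho$. No constant term appears in the limit, since $c_1/y\to0$ as $y\to\infty$. By (\ref{small}), $\varrho$ has no atom at $0$, and
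\be
\mathcal Z(y)=\int_0^\infty\ln\Big(1+\frac{y^2}{4\theta^2}\Big)\varrho(d\theta)+{\rm const},
\label{pot}
\ee
with a real constant. The function $\mathcal Z$ is analytic across the ray $\arg y=-\pi/2$. Stieltjes inversion then shows that $\varrho$ has the density $\rho(\theta)=\frac2\pi\Re\mathcal Z'(-2i\theta)$. This is (\ref{rho}), and the tail estimate gives the asymptotic expansion.

Finally, (\ref{pot}) gives $\pi\int_0^\Theta\rho\,d\theta=-\Im\mathcal Z(-2i\Theta)$. The constant in (\ref{logdet}) is real, as one sees by letting $y\to+\infty$. The next two terms contribute $\Theta+\pi Q$, and the rest is $O(\Theta^{-1}+\Theta^{-1/\l})$. This proves (\ref{sumrule}).\eop

\section{Discussions}
\label{s7}

The divergence of Eq.~(\ref{NGK}) comes from replacing $f_l$ by $1$ for all $l$ at fixed $\theta$. The recursion (\ref{rec}) gives
\be
f_l=1-\frac l{\l y}\Big[\frac{l^2}\l+\frac{\l-3}2+\frac1{2\l}-2\l\nu^2\Big]+O(y^{-2})\qquad(l\ge1),
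\ee
where $\nu=(\l_1+1/2)/\l-1$ is the topological charge of Ref.~\cite{NGK}. The correction grows like $l^3/\theta$, so the approximation is not uniform in $l$. In the Borel plane the amplitude $d_l$ is divided by $\Gamma(l^2/\l)$, whose logarithm grows twice as fast. This is the content of Eq.~(\ref{key}). No contributions other than those of the replica saddles are needed.

The proof never interpolates between integer values of $n$. The weights $F_n^l$ arise in Eq.~(\ref{beta}) as the condition that a solution of (\ref{Phieq}) be periodic, and this condition makes sense for every complex $n$. The sum (\ref{main}) terminates when $n$ is a nonnegative integer. The sum (\ref{rho}) terminates when $\l$ is rational, at $l$ equal to the numerator of $\l$.

Two special cases can be checked directly. For $n=1$ one has $Z_1\propto y^{-\nu'}I_{\nu'}(y/2)$ with $\nu'=\nu-1/\l$, and the two terms of (\ref{main}) are its decomposition into Hankel functions. For $\l=\l_1=1$ one has $f_0=1-1/y$ and $f_1=1$, and (\ref{rho}) becomes $\rho=\pi^{-1}(1-\sin2\theta/2\theta)$.

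We have not evaluated the constant $C_n$, which is fixed by $Z_n(0)=1$ and drops out of the density. The growth of the Borel transforms has been controlled only in the directions $0<\arg\eta<\pi/2$, which suffices for all real $\theta$. The correlation functions of two or more densities, whose asymptotic form is also conjectured in Ref.~\cite{NGK}, are not treated here.

\appendix
\section{Borel Transforms and Connection Formulas}
\label{app1}

We drop the index $k$ where possible and put $L=k+1$. Then $|m|\le CL$ and $\Re\kappa\ge L^2/4\l-CL+K$. For large $K$ we therefore have $|\kappa+r|\ge c(L^2+r)$ with $c>0$.

\medskip\noindent{\it Proof of Lemma 3.} Let $\|\cdot\|$ be the sum of the moduli of the Laurent coefficients. The polynomial $h_r$ contains only powers $w^a$ with $|a|\le2r$. The operator $D^2$ sends $w^a$ to a combination of $w^{a-2},\dots,w^{a+2}$ with coefficients $O(L^2+a^2)$. Inverting $\vartheta$ in (\ref{rec}) thus bounds the nonconstant part of $h_r$ by $C(L^2+r)\|h_{r-1}\|$. The constant term is at most $CL^2/r$ times the norm of the nonconstant part. Hence
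\be
\frac{\|h_r\|}{|(\kappa)_r|}\le C^r\prod_{a=1}^r\Big(1+\frac{L^2}a\Big)\le2^{L^2}(2C)^r .
\label{gevrey}
\ee
So $H$ converges, and $|H|\le2^{L^2+1}$, for $|\eta|\le c\min(|w|^2,|w|^{-2})$, with $c$ independent of $L$.

To continue $H$, note that $\partial_S=\frac12(w+w^{-1})^2\vartheta$. Division of differential operators gives
$2\l D^2+K-1=(\eta+\l\vartheta)(\partial_S+v_1)+v_0$. Here $v_0,v_1$ are Laurent polynomials in $w$ and polynomials in $\eta$, of size $O(L^2)$ on compact sets. Equation (\ref{Heq}) becomes
\be
(\partial_\eta-\partial_S)\hat H=\mathcal K_\eta\hat H,\qquad\mathcal K_\eta=v_1+(\eta+\l\vartheta)^{-1}v_0 ,
\ee
where
\be
(\eta+\l\vartheta)^{-1}f(w)=\frac1{\l(\e^{2\pi i\eta/\l}-1)}\oint\Big(\frac{w'}w\Big)^{\eta/\l}f(w')\frac{dw'}{w'} .
\ee
The loop starts at $w$ and winds once around the origin.

Let $\eta$ vary in a compact star--shaped subset of $U$. The slits $[0,-\eta]$ and $[1,1-\eta]$ in the $S$--plane then stay a positive distance apart. For small $\epsilon$ let $\Omega^\epsilon_\eta$ be the set of $w$ such that $S(w)$ is at distance more than $\epsilon$ from both slits. It is a doubly connected domain separating $0$ from $\infty$, in which the loops can be chosen of bounded length. On bounded holomorphic functions in this domain, $\mathcal K_\eta$ has norm at most $CL^2/|\eta|$.

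Choose $u_0>0$ so small that (\ref{gevrey}) defines $\hat H(u_0\eta,\cdot)$ on $\Omega^\epsilon_{u_0\eta}$. For $u_0\le u\le1$ consider the Volterra equation
\be
\hat H(u\eta,S)=\hat H\big(u_0\eta,S+(u-u_0)\eta\big)+\eta\int_{u_0}^u(\mathcal K_{u'\eta}\hat H)\big(u'\eta,S+(u-u')\eta\big)\,du' .
\ee
Translations of $S$ are lifted to $w$ by continuity; they fix $w=\pm i$. The translation by $(u-u')\eta$ maps $\Omega^\epsilon_{u\eta}$ into $\Omega^\epsilon_{u'\eta}$. Picard iteration therefore converges, and it increases the supremum norm by a factor of at most $u_0^{-CL^2}$. The value at $u=1$ is holomorphic in $(\eta,w)$, and it agrees with the series for small $\eta$. Every compact subset of $\Omega$ is covered in this way.\eop

\noindent{\it Proof of Lemma 4.} As a function of $\xi=\xi_k(\phi)+\eta$ and $\phi$, each $G=G_k^\pm$ satisfies
\be
2\l\partial_\phi^2G=\frac\l8\sin^2\phi\,\partial_\xi^2G+(\xi-p\cos\phi-q\sin\phi)\partial_\xi G+(1-K)G .
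\label{Geq}
\ee
Cauchy data at fixed $\phi$ that are holomorphic in a $\xi$--disc of radius $d$ determine a solution up to a distance $cd$ in $\phi$. Indeed, by Cauchy's estimates the $r$--th Picard iterate is bounded by $|\Delta\phi|^{2r}C^r(r^2/d^2+Lr/d)^r/(2r)!$ times the data. The sum of these factors is at most $\e^{CL}$. By Lemma 3, $G$ is holomorphic near $\{\Im\eta>0\}\times(0,\pi)$, or the mirror image of this set. It therefore extends across both ends, and (\ref{Gbound}) holds when $\eta$ stays away from $0$.

It remains to study small $\eta$ near an end. By symmetry we may treat $\phi=0$, where $\hat e_k^\pm$ with $k$ even meets $\hat e_{k-1}^\pm$. Put $\mu=\mu_k$, $\xi_*=\xi_k(0)$ and $x=\sin(\phi/2)$. The leading coefficients $b_0$ of the two formal solutions behave as $|x|^{-\mu}$ and $|x|^{\mu-1}$. Substitute
\be
\xi=\xi_*+\epsilon^2\hat\xi,\qquad x=\epsilon\hat x .
\ee
For $(\hat\xi,|\hat x|)$ in a compact subset of $\{\Im\hat\xi>0\}\times(0,\infty)$, Lemma 3 shows that $H$ is holomorphic in a punctured disc $0<|\epsilon|\le\epsilon_0$. When $\eta/x^2$ is small, the singularity at $\epsilon=0$ is removable by (\ref{gevrey}). The negative Laurent coefficients are analytic in $(\hat\xi,\hat x)$, so they vanish everywhere.

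Thus $G$ is a power of $\epsilon$ times a convergent power series in $\epsilon$. The power is $2\kappa-2-\mu$ for $G_k^\pm$ and $2\kappa-3+\mu$ for $G_{k-1}^\pm$. The series is bounded by $\e^{CL^2}/|\Gamma(\kappa)|$, by the maximum principle. After the substitution, Eq.~(\ref{Geq}) multiplied by $\epsilon^2$ is holomorphic in $\epsilon$, and its coefficient of $\partial_{\hat x}^2$ does not vanish. The argument of the first paragraph therefore extends the expansion and its bound across $\hat x=0$.

Use this expansion with $\epsilon=|\eta|^{1/2}$ when $|\eta|\ge cx^2$, and use (\ref{gevrey}) otherwise. For small $\eta$ this gives
$|\partial_\phi^aG|\le\e^{CL^2}|\Gamma(\kappa)|^{-1}|\eta|^{\Re\kappa-C_1L}$, with $C_1$ independent of $K$. Choosing $K$ large proves (\ref{Gbound}).

The connection formulas can now be checked order by order in $\epsilon$. Put $\sigma=\sqrt{2y}\,x$ and $\chi=\e^{-y\xi_*}u(y,\sigma)$. Equation (\ref{pde}) takes the form
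\be
\l y(\mathcal N+\mu)u=y\partial_yu+\sum_{r\ge1}y^{1-r/2}\mathcal D_ru,\qquad\mathcal N=-\partial_\sigma^2+\frac{\sigma^2}4-\frac12 ,
\ee
where $\mathcal D_r$ is a polynomial in $\sigma$ and $\partial_\sigma$ of parity $(-1)^r$. For $u=\sum_ry^{-a-r/2}u_r$ this reads
\be
\l(\mathcal N+\mu)u_r=-\Big(a+\frac{r-2}2\Big)u_{r-2}+\sum_{r'=1}^r\mathcal D_{r'}u_{r-r'} .
\label{RS}
\ee

First solve (\ref{RS}) in the algebra of polynomial differential operators, modulo the left ideal generated by $\mathcal N+\mu$. This space has a basis consisting of $1$ and the positive powers of $\sigma/2\pm\partial_\sigma$. On this basis $\mathcal N+\mu$ is diagonal, with each integer as a simple eigenvalue. Start from $u_0=1$. The solvability condition at $r=1$ holds by parity, and the one at $r=2$ fixes $a$. For $r\ge1$ the condition at order $r+2$ fixes the kernel component of $u_r$, which enters it with coefficient $-r/2$. We obtain operators $U_r$, with $U_0=1$, such that
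\be
\sum_{r\ge0}y^{-a-r/2}U_r\psi
\label{inner}
\ee
is a formal solution for every $\psi$ with $(\mathcal N+\mu)\psi=0$.

Next consider formal Laurent series in $1/\sigma$ multiplied by $\e^{-\sigma^2/4}\sigma^{-\mu}$, or by $\e^{\sigma^2/4}\sigma^{\mu-1}$. On each of these two spaces $\mathcal N+\mu$ is triangular, with each integer appearing once on the diagonal. The same recursion shows that $u_0$ determines $a$ and all the $u_r$. The series (\ref{formal}), re--expanded in $(y,\sigma)$, lie in these spaces. Hence $\hat e_k^\pm$ and $\hat e_{k-1}^\pm$ are obtained from (\ref{inner}) by inserting the asymptotic series of
\be
\psi_k^\pm=2^{\mu/2}D_{-\mu}(\pm\sigma),\qquad\psi_{k-1}^\pm=2^{(1-\mu)/2}\e^{-i\pi(\mu-1)/2}D_{\mu-1}(\pm i\sigma).
\label{weber}
\ee
Here $D_\nu$ is the parabolic cylinder function.

For $\pm x>0$ and $-3\pi/2<\arg y<\pi/2$, the functions (\ref{weber}) are the Borel sums of their asymptotic series in the directions $0<\arg\eta<\pi$. This is the classical Laplace representation of Whittaker functions \cite{DLMF}. It follows that the $r$--th term of the $\epsilon$--expansion of $G$ is
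\be
\frac1{2\pi i}\int\e^{y(\xi-\xi_*)}y^{-a-r/2}(U_r\psi)(\sqrt{2y}\,x)\,dy ,
\ee
where the contour arrives along $\arg y=-3\pi/2$, circles the origin and leaves along $\arg y=\pi/2$. On these two rays $\sigma^2$ is imaginary, so $U_r\psi$ grows at most polynomially. The integral is therefore smooth in real $x$, including at $x=0$, for $\Im(\xi-\xi_*)>0$. It is linear in $\psi$. So every linear relation among the functions (\ref{weber}) passes to the Cauchy data of $G$, first for small $\eta$ and then for all $\eta$ by analyticity.

The connection formula for parabolic cylinder functions (Ref.~\cite{DLMF}, \S12.2),
\be
D_{-\mu}(\sigma)=\e^{-i\pi\mu}D_{-\mu}(-\sigma)+\frac{\sqrt{2\pi}}{\Gamma(\mu)}\,\e^{-i\pi(\mu-1)/2}D_{\mu-1}(-i\sigma),
\ee
says that $\psi_k^+=z_k\psi_k^-+s_k\psi_{k-1}^-$. Combining it with its image under $\sigma\to-\sigma$ gives $\psi_{k-1}^+=s_k'\psi_k^--z_k\psi_{k-1}^-$; when $s_k=0$ this follows by continuity in $\mu$. These are the relations (\ref{conn}) for even $k$.

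At $\phi=\pi$, for odd $k$, the only change comes from the factors $\e^{\pm q\phi/\l}$. There they equal $b^{-1/2}$ for $e_k^+$ and $Te_{k-1}^-$, and $b^{1/2}$ for $e_{k-1}^+$ and $Te_k^-$. This gives the second line of (\ref{conn}).\eop

\section{Integration along the Angular Variable}
\label{app2}

Here we prove Lemma 6. Equation (\ref{pde}) and Cauchy's estimate in $y$ bound $\partial_\phi^2\chi$ in $L^2(I)$. This bounds $\chi$ and $\partial_\phi\chi$ at a point of $I$ by $C(1+|y_0|)^2$, in a smaller disc. Now solve (\ref{pde}) for $\partial_\phi^2\chi$ and iterate along a bounded path in $\phi$. The $r$--th iterate contains $2r$ integrations and at most $r$ derivatives in $y$. Applying Cauchy's estimate in $r$ equal steps bounds it by
\be
\frac{C^r}{(2r)!}\big[r(1+|y_0|)+|y_0|^2\big]^r
\ee
times the data. The sum over $r$ is at most $C\e^{C|y_0|}$. The same estimate gives uniqueness, and it applies equally to a bounded source. This proves (a), and it covers the bounded part of the path in (b) and (c).

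For $f=\chi/\mathcal P_\pm$ the equation is
\be
y\partial_yf\mp\l y\sin\phi\,\partial_\phi f+2\l\big(\partial_\phi+j_\pm\cot\phi\pm q/\l\big)^2f+Kf=\mathfrak s/\mathcal P_\pm .
\ee
On the half--line $\phi=\phi_0+iX$ it takes the form
\be
\partial_X^2f+\Gamma_1\partial_Xf=\frac1{2\l}\big[(y\partial_y+\Gamma_0)f-\mathfrak s/\mathcal P_\pm\big].
\ee
Here $\Gamma_0$ is bounded. By the condition on $\phi_0$, we have $\Re\Gamma_1\ge c|y|\e^X$ for $X\ge X_0$ throughout the disc, if $X_0$ is large. Integrating twice gives
\be
f(X)=f^{(0)}(X)+\int_{X_0}^X\mathcal R(X,X')\,(y\partial_y+\Gamma_0)f(X')\,dX',\qquad|\mathcal R(X,X')|\le\frac{C\e^{-X'}}{|y|} ,
\ee
where $f^{(0)}$ is bounded in terms of the data at $X_0$ and the source.

The $r$--th iterate of this equation is at most $(C\e^{-X_0})^rr^r/r!$ times $\sup|f^{(0)}|$, again by Cauchy's estimate in $r$ steps. For $X_0$ large the series converges, and $X_0$ can be chosen independently of $|y_0|\ge1$. Thus $f$ is bounded by $C\e^{C|y_0|}$ in a smaller disc. The once--integrated equation then gives $\partial_Xf=O(\e^{-X})$, uniformly in $\phi_0$. So the limit exists, is holomorphic in $y$, and does not depend on $\phi_0$. This proves (b) and (c).\eop

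\begin{thebibliography}{99}
\bibitem{NGK} S. M. Nishigaki, D. M. Gangardt and A. Kamenev, J. Phys. A {\bf 36}, 3137 (2003); cond-mat/0207301.
\bibitem{KM} A. Kamenev and M. M\'ezard, J. Phys. A {\bf 32}, 4373 (1999).
\bibitem{YL} I. V. Yurkevich and I. V. Lerner, Phys. Rev. B {\bf 60}, 3955 (1999).
\bibitem{GK} D. M. Gangardt and A. Kamenev, Nucl. Phys. B {\bf 610}, 578 (2001).
\bibitem{Hal} F. D. M. Haldane, Phys. Rev. Lett. {\bf 47}, 1840 (1981).
\bibitem{Zir} M. R. Zirnbauer, {\it Another critique of the replica trick}, cond-mat/9903338.
\bibitem{For} P. J. Forrester, J. Math. Phys. {\bf 35}, 2539 (1994).
\bibitem{BF} T. H. Baker and P. J. Forrester, Commun. Math. Phys. {\bf 188}, 175 (1997).
\bibitem{FRS} P. J. Forrester, A. A. Rahman and B.-J. Shen, arXiv:2611.10990.
\bibitem{RR} J. A. Ram\'irez and B. Rider, Commun. Math. Phys. {\bf 288}, 887 (2009).
\bibitem{HM} D. Holcomb and G. R. Moreno Flores, J. Stat. Phys. {\bf 149}, 1136 (2012).
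\bibitem{Hol} D. Holcomb, {\it The random matrix hard edge: rare events and a transition}, Electron. J. Probab. {\bf 23} (2018).
\bibitem{Ha} Z. N. C. Ha, Phys. Rev. Lett. {\bf 73}, 1574 (1994).
\bibitem{QV} Y. Qu and B. Valk\'o, arXiv:2509.15446.
\bibitem{AN} T. Assiotis and J. Najnudel, arXiv:2602.08739.
\bibitem{LQVV} Y. Li, Y. Qu, B. Valk\'o and B. Vir\'ag, arXiv:2611.26344.
\bibitem{As} T. Assiotis, arXiv:2610.13484.
\bibitem{CMNN} R. Chhaibi, P.-L. M\'eliot, J. Najnudel and A. Nikeghbali, arXiv:2611.02205.
\bibitem{Aom} K. Aomoto, SIAM J. Math. Anal. {\bf 18}, 545 (1987).
\bibitem{FR} P. J. Forrester and E. M. Rains, Commun. Math. Phys. {\bf 309}, 771 (2012).
\bibitem{Nag} H. Nagoya, J. Math. Phys. {\bf 52}, 083509 (2011).
\bibitem{Rum} I. Rumanov, {\it Hard edge for beta-ensembles and Painlev\'e III}, arXiv:1212.5333.
\bibitem{Vor} A. Voros, Ann. Inst. H. Poincar\'e A {\bf 39}, 211 (1983).
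\bibitem{Iwa} K. Iwaki, {\it Les Houches lectures on exact WKB analysis and Painlev\'e equations}, arXiv:2512.17599, which describes the method of Koike and Sch\"afke.
\bibitem{ILT} A. Its, O. Lisovyy and Yu. Tykhyy, Int. Math. Res. Not. {\bf 2015}, 8903 (2015).
\bibitem{GMS} P. Gavrylenko, A. Marshakov and A. Stoyan, arXiv:2006.15652.
\bibitem{Tit} E. C. Titchmarsh, {\it The Theory of Functions}, 2nd ed. (Oxford University Press, 1939).
\bibitem{DLMF} {\it NIST Digital Library of Mathematical Functions}, Chapters 12 and 13.
\end{thebibliography}
\end{document}
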